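# Optimal rates of Gaussian approximation of the empirical process under random entropy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a uniformly bounded, pointwise measurable class of functions whose random $L_1$ entropy at scale $n^{\alpha-1}$ is $O(n^\alpha)$, where $0<\alpha<1/2$. Settati (2009) approximated its empirical process by a Brownian bridge at the rate $(\log n)^{-(1-2\alpha)/(2\alpha)}$. We show that for convex classes the same assumption gives the polynomial rate $n^{\alpha-1/2}$, with no logarithmic factor and on an arbitrary sample space. Without convexity we show that the logarithmic rate cannot be improved, and we obtain it under weaker conditions. Both rates hold for the whole sequence of partial sums, and both extend to regular entropy bounds satisfying an integral test. For each such bound we construct classes for which the rates are optimal. The main tool is a coupling inequality in terms of the Wills functional.

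*MSC:* primary 60F15; secondary 60F17; 62G30

*Keywords:* Empirical processes; Strong invariance principle; Random entropy; Wills functional

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with law $P$ on a measurable space $(\mathcal X,\mathcal A)$, and let $P_n$ be the empirical measure. The empirical process indexed by a class $\mathcal F$ of bounded measurable functions is
$$\alpha_n(f)=\sqrt n\,(P_nf-Pf),\qquad f\in\mathcal F .$$
A $P$-Brownian bridge is a centered Gaussian process $B$ on $\mathcal F$ with the covariance of $\alpha_n$, whose paths are bounded and uniformly continuous for the $L_2(P)$ distance. When it exists, $\mathcal F$ is called pregaussian. Write $\|\cdot\|_{\mathcal F}$ for the supremum norm. One looks for rates $v_n$ such that, given $\lambda>0$, there are $\sigma>0$ and couplings with
$$\mathbb P\big(\|\alpha_n-B_n\|_{\mathcal F}\ge\sigma v_n\big)\le n^{-\lambda},\tag{1}$$
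where $B_n$ is a version of $B$.

We shall ask for more. Given independent bridges $Z_1,Z_2,\dots$, put
$$\Delta_n=\max_{m\le n}\Big\|\sqrt m\,\alpha_m-\sum_{i\le m}Z_i\Big\|_{\mathcal F}.$$
We say that *strong approximation holds at rate $v_n$* if $(X_i)$ and $(Z_i)$ can be defined on one probability space so that for every $\lambda>0$ there is $\sigma>0$ with
$$\mathbb P\big(\Delta_n\ge\sigma\sqrt n\,v_n\big)\le n^{-\lambda},\qquad n\ge3.\tag{2}$$
This implies (1), and also $\Delta_n=O(\sqrt n\,v_n)$ almost surely.

The model for such results is the theorem of Komlós, Major and Tusnády [15]. For Donsker classes, Dudley and Philipp [10] obtained the almost sure rate $o(\sqrt{\log\log n})$. Berthet and Mason [3] proved (1) with $v_n=(\log n)^{-\gamma}$, $\gamma=1/r-1/2$, when the $L_2$ bracketing entropy is $O(\delta^{-r})$ with $r<2$. Their bound for $\Delta_n$, stated for $\gamma<1/2$, has the smaller exponent $\gamma(1/2-\gamma)/(1-\gamma)$. The work closest to ours is that of Settati [20], who replaced bracketing by the random entropy condition (F.3) below, with $\varphi(n)=n^\alpha$. His Theorem 3.1 gives (1) with
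$$v_n=(\log n)^{-(1-2\alpha)/(2\alpha)}.\tag{3}$$

Polynomial rates have been obtained from more specific structure. Koltchinskii [14] combines random entropy with Haar expansions. Rio [19] and Cattaneo and Yu [7] use bounded variation or Lipschitz conditions on $\mathbb R^d$. VC-type classes are treated in [3,6], and logarithmic entropies in [20]. Huang, Lin, Wang and Pang [13] find sharp rates for a range of smoothness classes, when $P$ has a density bounded above and below.

We determine the best rates that a regular bound on the random entropy can guarantee, for uniformly bounded, pointwise measurable classes. If the class is convex, (3) can be replaced by
$$v_n=n^{\alpha-1/2},$$
and the conclusion holds in the form (2). For arbitrary classes we prove (2) at the rate (3), under weaker assumptions than those of [20]. We then show that neither rate can be improved. Optimality refers to the worst class satisfying the assumptions. Particular classes, such as those of [13], may admit faster rates.

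The method of [3,20] couples the processes on a net of cardinality polynomial in $n$, which is the source of the logarithm in (3). We instead prove a coupling inequality, Proposition 4.1, in which the number of functions does not appear. Its proof uses Stein kernels to bound transport distances, as in Ledoux, Nourdin and Peccati [16]. Chatterjee [8] used such kernels for strong embeddings, and Eldan, Mikulincer and Zhai [11] used martingale representations for high-dimensional couplings. As in Zhai [24], the Gaussian part already constructed smooths the next summands, and the dyadic scheme goes back to [15]. The new step is Lemma 4.2, where the transport velocity is corrected by a commutator built from the metric projection onto the class.

Section 2 contains the assumptions, Section 3 the results, and Sections 4 and 5 the proofs.

## 2. Preliminaries

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_p$ for the norm of $L_p(\mathbb P)$. The letters $g$ and $\varepsilon$ denote a standard Gaussian vector and a vector of independent random signs, independent of everything else. Positive constants $C,c$ may change from line to line and never depend on $n$.

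### 2.1. Empirical entropy

Let $H_{P,2}(\mathcal F,\delta)$ and $H_{n,1}(\mathcal F,\delta)$ be the logarithms of the smallest size of a $\delta$-net of $\mathcal F$ in $L_2(P)$ and in $L_1(P_n)$. For nonempty $K\subset[-1,1]^N$ put
$$\mathcal H(K)=\inf_T\Big\{\log|T|+\sup_{a\in K}\min_{b\in T}|a-b|_1\Big\},$$
where $T$ ranges over the finite nonempty subsets of $[-1,1]^N$. For a class bounded by one, set
$$\mathcal F|_n=\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\},\qquad h_n(\mathcal F)=E\,\mathcal H(\mathcal F|_n).$$
For every $\delta>0$ we have
$$\mathcal H(\mathcal F|_n)\le\min\{n,\ H_{n,1}(\mathcal F,\delta)+n\delta\}.\tag{4}$$

We need a second measure of size. For nonempty bounded $K\subset\mathbb R^N$ let
$$\psi_K(z)=\sup_{a\in K}\{\langle a,z\rangle-|a|^2/2\},$$
$$W(K)=Ee^{\psi_K(g)}=(2\pi)^{-N/2}\int e^{-\operatorname{dist}(z,K)^2/2}\,dz,\qquad\Lambda(K)=\log W(K).$$
Then $W$ is the Wills functional, up to a scaling; see Vitale [23] and Mourtada [18].

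The integral formula shows that $W\ge1$ and that $W$ is monotone and invariant under isometries. It is subadditive under unions and multiplicative under products, and $W([-r,r])=1+r\sqrt{2/\pi}$. Orthogonal projections do not increase $W$. To see this, integrate first over the discarded coordinates of $g$ and use $E\sup\ge\sup E$.

Part (i) of the next lemma is an offset Rademacher bound in the style of [17]. Parts (ii) and (iii) are variants of estimates in [18].

**Lemma 2.1.** *Let $K\subset[-1,1]^N$ be nonempty and write $W=W(K)$.*

(i) *$E\psi_K(\varepsilon)\le2\mathcal H(K)$.*

(ii) *$K$ contains a Euclidean $\rho$-net with at most $2W$ points, where $\rho^2=8\log(6W)$.*

(iii) *If $K$ is convex and symmetric, then $\Lambda(K)\le3\mathcal H(K)+2E\psi_K(g)$.*

**Proof.** In (i) and (iii), let $T\subset[-1,1]^N$ be finite and suppose that every point of $K$ is within $\ell_1$ distance $r$ of $T$.

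(i) We have $\psi_K(\varepsilon)\le\psi_T(\varepsilon)+2r$ and $Ee^{\psi_T(\varepsilon)}\le|T|$. Apply Jensen's inequality.

(ii) Suppose that $K$ contains $q=\lfloor2W\rfloor+1\le3W$ points $a_j$ at mutual distances greater than $\rho$. With probability at least $1-qe^{-\rho^2/8}\ge1/2$, the point $a_j+g$ is strictly closer to $a_j$ than to the others. The integral formula then gives $W\ge q/2>W$, which is absurd. So a maximal $\rho$-separated set is the required net.

(iii) Since $|a|^2\le|a|_1$ on $K$, each set $\{a\in K:|a-b|_1\le r\}$ lies in a translate of $2K'$, where $K'=\{a\in K:|a|^2\le r\}$. By Gaussian concentration,
$$\Lambda(2K')\le2E\sup_{a\in K'}\langle a,g\rangle+2r\le2E\psi_K(g)+3r .$$
Subadditivity of $W$ completes the proof. □

### 2.2. Basic assumptions

The following two conditions are in force throughout.

**(F.1)** $|f|\le1$ for all $f\in\mathcal F$.

**(F.2)** Every $f\in\mathcal F$ is the pointwise limit of a sequence from a fixed countable subclass $\mathcal F_\infty$.

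Any uniform bound reduces to (F.1) by scaling. By (F.2), the suprema defining $\Delta_n$ may be taken over $\mathcal F_\infty$.

Call $\varphi:[1,\infty)\to[1,\infty)$ *regular* if $\varphi(1)=1$ and, for some $\theta\in(0,1/2]$,
$$u^\theta\varphi(t)\le\varphi(ut)\le u^{1/2}\varphi(t),\qquad t,u\ge1.\tag{5}$$
Such a function is an increasing bijection. For regular $\varphi$ we consider three entropy conditions.

**(F.3)** For each $\lambda>1$ there is $\sigma_0>0$ such that, for all $n$,
$$\mathbb P\big(H_{n,1}(\mathcal F,\sigma_0\varphi(n)/n)\ge\sigma_0\varphi(n)\big)\le n^{-\lambda}.$$

**(R)** $h_n(\mathcal F)=O(\varphi(n))$.

**(E)** There is $A\ge1$ such that $H_{P,2}\big(\mathcal F,A\sqrt{\varphi(n)/n}\big)\le A\varphi(n)$ for all $n$.

Condition (F.3) with $\varphi(t)=t^\alpha$ is the assumption of [20, Theorem 3.1]. Our rates are expressed through
$$J(t)=\int_t^\infty\varphi(s)s^{-3/2}\,ds .$$
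Suppose $J(1)<\infty$. From (5) and the identity $\sqrt tJ(t)=\int_1^\infty\varphi(ts)s^{-3/2}ds$ we get, for $t,u\ge1$,
$$\frac{2\varphi(t)}{\sqrt t}\le J(t)\asymp\sum_{j\ge0}\frac{\varphi(2^jt)}{\sqrt{2^jt}},\qquad\sqrt{ut}\,J(ut)\ge u^\theta\sqrt t\,J(t).\tag{6}$$
Since $\varphi^{-1}(ut)\le u^{1/\theta}\varphi^{-1}(t)$, it follows that
$$J(\varphi^{-1}(t))\le u^{1/(2\theta)}J(\varphi^{-1}(ut)).\tag{7}$$

### 2.3. The relationship between the conditions

The first two lemmas adapt arguments of Giné and Zinn [12] and Koltchinskii [14].

**Lemma 2.2.** *(F.3) implies (R), and (R) implies (E). If (E) holds and $J(1)<\infty$, then $\mathcal F$ is pregaussian.*

**Proof.** The first implication follows from (4) with $\lambda=2$.

Assume $h_n(\mathcal F)\le A_0\varphi(n)$ with $A_0\ge1$, and put $h=2A_0\varphi(n)$. Then $\mathcal H(\mathcal F|_n)<h$ with probability at least $1/2$. Suppose that $\mathcal F$ contains $\lceil e^h\rceil$ functions at mutual $L_1(P)$ distances greater than $64h/n$. By Chernoff's bound, each pair satisfies $nP_n|f-f'|>32h$ outside an event of probability $e^{-4h}$. The union of these events has probability at most $2e^{-2h}<1/2$.

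Hence, for some outcome, $\lceil e^h\rceil$ points at mutual $\ell_1$ distances greater than $32h$ are covered by fewer than $e^h$ balls of radius $h$. This is impossible. So $\mathcal F$ has a $64h/n$-net in $L_1(P)$ of size at most $e^h$, and (E) follows from $P(f-f')^2\le2P|f-f'|$.

Under (E), Dudley's entropy integral is at most $C\sum_j\varphi(2^j)2^{-j/2}$. This gives the last assertion [9]. □

**Lemma 2.3.** *Let $\mathcal F$ be countable and $\mathcal F(\delta)=\{f-f':f,f'\in\mathcal F,\ P(f-f')^2\le\delta^2\}$. Then*
$$E\|\alpha_n\|_{\mathcal F(\delta)}\le C\big(\sqrt n\,\delta^2+h_n(\mathcal F)/\sqrt n\big).$$

**Proof.** Put $\Xi u=u-Pu-\frac12(u^2+Pu^2)$. For a countable class $\mathcal U$ bounded by one, symmetrization with an independent sample and Lemma 2.1(i) give
$$E\sup_{u\in\mathcal U}nP_n\Xi u\le2E\psi_{\mathcal U|_n}(\varepsilon)\le4h_n(\mathcal U).$$
Apply this to the symmetric class $\mathcal U=\mathcal F(\delta)/2$ and to $\{u^2:u\in\mathcal U\}$. For both classes $h_n$ is at most $4h_n(\mathcal F)$. It remains to note that $u-Pu\le\Xi u+\Xi(u^2)+2Pu^2$ when $|u|\le1$. □

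Let $\mathcal K$ be the convex hull of $\mathcal F\cup(-\mathcal F)$, which also satisfies (F.1) and (F.2). Put
$$L_n=E\Lambda(\mathcal K|_n).$$
The product property of $W$ gives $L_{2n}\le2L_n$. We shall use the following consequence of Markov's inequality:
$$R\ge0,\quad Ee^R\le e^\ell\quad\Longrightarrow\quad\|R\|_p\le\ell+p\quad(p\ge1).\tag{8}$$

**Lemma 2.4.** (i) *$\|\Lambda(\mathcal K|_n)\|_p\le2L_n+p$ for all $p\ge1$.*

(ii) *If the convex hull of $\mathcal F$ satisfies (R), then $L_n=O(\varphi(n))$.*

**Proof.** Write $K=\mathcal K|_n$.

(i) Let $K^{i}$ and $z^i$ be obtained from $K$ and $z$ by deleting coordinate $i$. The projection and product properties give $0\le\Lambda(K)-\Lambda(K^i)\le1$. Moreover
$$\sum_i\operatorname{dist}(z^i,K^i)^2\le(n-1)\operatorname{dist}(z,K)^2 .$$
The functional Loomis–Whitney inequality therefore gives $W(K)^{n-1}\le\prod_iW(K^i)$, that is, $\sum_i(\Lambda(K)-\Lambda(K^i))\le\Lambda(K)$. Thus $\Lambda(K)$ is a self-bounding function of the sample. Any such function $R$ satisfies $\log Ee^R\le(e-1)ER$ [5, Theorem 6.12]. Now use (8).

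(ii) The elements of $\mathcal K$ have the form $tf-(1-t)f'$ with $f,f'\in\operatorname{conv}\mathcal F$ and $t\in[0,1]$. Rounding $t$ to a multiple of $1/n$ gives
$$h_n(\mathcal K)\le2h_n(\operatorname{conv}\mathcal F)+\log(n+1)+1=O(\varphi(n)).$$
By Lemma 2.1(iii) it remains to bound $E\psi_K(g)$. We follow the proof of the multiplier inequality [12]. Write $g_i=\varepsilon_i|g_i|$ and $I_s=\{i:|g_i|>s\}$, and let $K_s$ be the projection of $K$ onto the coordinates in $I_s$. Since $e^{-s}K\subset K$,
$$\psi_K(g)\le\int_0^\infty\sup_{a\in K}\sum_{i\in I_s}\big(\varepsilon_ia_i-\tfrac12e^{-s}a_i^2\big)\,ds\le\int_0^\infty e^s\psi_{K_s}(\varepsilon)\,ds .$$
Condition on $I_s$ and use Lemma 2.1(i), (5) and Jensen's inequality:
$$E\psi_{K_s}(\varepsilon)\le C\varphi(n)E(|I_s|/n)^\theta\le C\varphi(n)\,\mathbb P(|g_1|>s)^\theta .$$
Integrating against $e^s\,ds$ gives $E\psi_K(g)=O(\varphi(n))$. □

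## 3. Main results

We begin with the convex case.

**Theorem 3.1.** *Assume (F.1) and (F.2), and let $\varphi$ be regular with $J(1)<\infty$. If the convex hull of $\mathcal F$ satisfies (R), then strong approximation holds at rate*
$$v_n=J(n).$$
*Moreover, there is $\sigma>0$ such that for each large $n$ some coupling satisfies*
$$\mathbb P\big(\Delta_n\ge\sigma\sqrt n\,J(n)\big)\le\exp\big(-\varphi(n)/\log^2n\big).$$

In view of Lemma 2.2, this gives the announced improvement of (3).

**Corollary 3.2.** *Let $\mathcal F$ be convex and satisfy (F.1), (F.2) and (F.3) with $\varphi(t)=t^\alpha$, $0<\alpha<1/2$. Then strong approximation holds at rate $n^{\alpha-1/2}$.*

For arbitrary classes the same integral appears, with $n$ replaced by $\varphi^{-1}(\log n)$.

**Theorem 3.3.** *Assume (F.1) and (F.2), let $\varphi$ be regular with $J(1)<\infty$, and put*
$$v_n=J\big(\varphi^{-1}(\log n)\big).$$
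*If (E) holds and $h_n(\mathcal F)=O(\sqrt n\,v_n)$, then strong approximation holds at rate $v_n$. In particular, it does so under (R).*

The choice $\varphi(t)=t^{r/(r+2)}$ gives the next statement.

**Corollary 3.4.** *Assume (F.1) and (F.2). Let $0<r<2$ and $\gamma=1/r-1/2$. If $H_{P,2}(\mathcal F,\delta)=O(\delta^{-r})$ and $h_n(\mathcal F)=O(\sqrt n(\log n)^{-\gamma})$, then strong approximation holds at rate $(\log n)^{-\gamma}$.*

This contains both parts of [20, Theorem 3.1]. The rate (3) corresponds to $r=2\alpha/(1-\alpha)$. The second part of that theorem adds the assumption, called (F.4) there, that the metric entropy bound holds with $r=\alpha/(1-\alpha)$, and obtains $\gamma=(2-3\alpha)/(2\alpha)$. Once the metric entropy is controlled, Corollary 3.4 allows the random entropy to grow from $n^\alpha$ to $\sqrt n(\log n)^{-\gamma}$.

The theorems also cover $\varphi(t)\asymp\sqrt t(\log t)^{-b}$ with $b>1$. The rate is then $(\log n)^{1-b}$ for convex classes and $(\log\log n)^{1-b}$ in general.

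Our last result shows that the rates are optimal for every regular $\varphi$, and that the integral test is needed.

**Theorem 3.5.** *Let $\varphi$ be regular. There are a convex class $\mathcal F_1$ and a class $\mathcal F_2$, each on a countable probability space, which satisfy (F.1), (F.2) and (F.3) and have the following properties. If $J(1)=\infty$, then $\mathcal F_1$ is not pregaussian. If $J(1)<\infty$, there is $c>0$ such that, for every sequence of couplings,*
$$\mathbb P\big(\|\alpha_n-B_n\|_{\mathcal F_1}\ge cJ(n)\big)\to1,\qquad\mathbb P\big(\|\alpha_n-B_n\|_{\mathcal F_2}\ge cJ(\varphi^{-1}(\log n))\big)\to1 .$$

Thus convexity cannot be dropped from Corollary 3.2, and (3) is optimal for general classes. The exponent $(2-3\alpha)/(2\alpha)$ is optimal too. Indeed, take $\mathcal F_2$ with $\varphi(t)=t^{\alpha/(2-\alpha)}$. It satisfies (F.3) with $t^\alpha$, it satisfies (F.4) by Lemma 2.2, and its lower bound has this exponent.

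## 4. Proof of a more general result

### 4.1. General case

All the upper bounds rest on the following inequality. In this section $C$ is an absolute constant.

**Proposition 4.1.** *Let $\mathcal F$ be pregaussian and satisfy (F.1) and (F.2). Let $n=2^k$, $k\ge0$, and $p\ge k+1$. Then $X_1,\dots,X_n$ can be coupled with independent bridges $Z_1,\dots,Z_n$ so that*
$$\|\Delta_n\|_p\le C\Big((k+1)^2p+\sum_{i=0}^k(k-i+1)L_{2^i}+\sum_{i>k}2^{(k-i)/2}L_{2^i}\Big).\tag{9}$$

The core of the proof is finite-dimensional. For a seminorm on a Euclidean space, let $\mathsf W_p(\mu,\nu)$ be the infimum of $(E\|U-U'\|^p)^{1/p}$ over $U\sim\mu$ and $U'\sim\nu$. We use the following result [1, Theorem 8.2.1].

**Superposition principle.** *Let $(\mu_t)_{0\le t\le1}$ be a weakly continuous family of probability measures on $\mathbb R^N$, and let $b_t$ be a Borel vector field with $\int_0^1\int|b_t|^2d\mu_t\,dt<\infty$. Suppose that $\frac d{dt}\int F\,d\mu_t=\int\langle\nabla F,b_t\rangle\,d\mu_t$ in the sense of distributions, for all $F\in C_c^\infty$. Then there is a random absolutely continuous path $(y_t)$ with $y_t\sim\mu_t$ for all $t$, and $\dot y_t=b_t(y_t)$ for almost all $t$.*

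**Lemma 4.2.** *Let $K\subset[-1,1]^N$ be compact, convex and symmetric, and equip $\mathbb R^N$ with the seminorm $\|z\|_K=\sup_{a\in K}\langle a,z\rangle$. Let $\xi\in\mathbb R^N$ be a random vector with all moments finite, let $\tau\in[0,2]^N$ be random, and let $\eta$ be a random variable with finitely many values. Suppose that*
$$E[\xi_iF(\xi)\mid\eta]=E[\tau_i\,\partial_iF(\xi)\mid\eta],\qquad F\in C_c^\infty,\ i\le N,\tag{10}$$
$$E\exp\sum_iu_i(1-\tau_i)\le\exp|u|^2,\qquad u\in\mathbb R^N.\tag{11}$$
*Then, for all $p\ge1$,*
$$\big\|\mathsf W_p\big(\mathcal L(\xi\mid\eta),\mathcal L(g)\big)\big\|_p\le C(\Lambda(K)+p).$$

**Proof.** Write $\psi,W,\Lambda$ for $\psi_K,W(K),\Lambda(K)$. The function $\psi$ is convex, and $\nabla\psi$ is the metric projection onto $K$. The variational inequality for the projection gives
$$\|z-\nabla\psi(z)\|_K=\langle\nabla\psi(z),z-\nabla\psi(z)\rangle\le\psi(z),\tag{12}$$
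$$|\nabla\psi(z)-\nabla\psi(z')|^2\le\langle\nabla\psi(z)-\nabla\psi(z'),z-z'\rangle.\tag{13}$$

*Step 1. Definition of the velocity.* Let $w,w'$ be independent Brownian motions in $\mathbb R^N$, independent of $(\xi,\tau,\eta)$. Let $\mathcal B_s$ be generated by $(\xi,\tau,\eta)$ and by $w,w'$ up to time $s$. Put
$$D=\operatorname{diag}(1-\tau_i),\qquad\tilde w=Dw+(\mathrm{Id}-D^2)^{1/2}w'.$$
Given $\mathcal B_0$, the process $\tilde w$ is a standard Brownian motion. It is therefore independent of $D$.

For $s<1$, let $\Pi_s$ be the Hessian of $x\mapsto E\psi(x+\sqrt{1-s}\,g)$ at the point $\tilde w_s$. It is symmetric and $0\le\Pi_s\le\mathrm{Id}$. By symmetry of $K$ we have $E\nabla\psi(g)=0$, so Itô's formula gives $\nabla\psi(\tilde w_1)=\int_0^1\Pi_s\,d\tilde w_s$. Define $V=V_1+V_2$, where
$$V_1=\int_0^1(\mathrm{Id}-\Pi_s)\,d\tilde w_s=\tilde w_1-\nabla\psi(\tilde w_1),\qquad V_2=\int_0^1D\Pi_s\,dw_s .$$

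*Step 2. Transport along $V$.* Let $\zeta_t=\sqrt{1-t^2}\,\xi+tw_1$ and $F\in C_c^\infty$. By (10) and Gaussian integration by parts, for $0<t<1$,
$$\frac d{dt}E[F(\zeta_t)\mid\eta]=t\,E\big[\operatorname{tr}(D\nabla^2F(\zeta_t))\mid\eta\big].$$
On the other hand,
$$\nabla F(\zeta_t)=E[\nabla F(\zeta_t)\mid\mathcal B_0]+t\int_0^1M_s\,dw_s,\qquad M_s=E[\nabla^2F(\zeta_t)\mid\mathcal B_s].$$
The coefficient of $dw_s$ in $V$ is $D+(D\Pi_s-\Pi_sD)$. The commutator is antisymmetric and $M_s$ is symmetric, so their product has trace zero. The Itô isometry gives
$$E[\langle\nabla F(\zeta_t),V\rangle\mid\mathcal B_0]=t\,E\big[\operatorname{tr}(D\nabla^2F(\zeta_t))\mid\mathcal B_0\big].$$
For each value of $\eta$, the superposition principle thus applies to $\mu_t=\mathcal L(\zeta_t\mid\eta)$ and $b_t(y)=E[V\mid\zeta_t=y,\eta]$. Since $y_1-y_0=\int_0^1b_t(y_t)\,dt$, Jensen's inequality yields
$$\mathsf W_p\big(\mathcal L(\xi\mid\eta),\mathcal L(g)\big)^p\le E\big[\|V\|_K^p\mid\eta\big].\tag{14}$$

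*Step 3. A trace bound.* Fix $x$ and $s<1$, and define the random vector $a\in K$ by
$$2a=\nabla\psi(x+\sqrt{1-s}\,g)-\nabla\psi(x).$$
By (13), $2|a|^2\le\langle a,g\rangle$. Hence $\psi(g)\ge\frac34\langle a,g\rangle$. By integration by parts, the value of $\operatorname{tr}\Pi_s$ when $\tilde w_s=x$ is
$$\frac{2E\langle a,g\rangle}{\sqrt{1-s}}\le\frac{3E\psi(g)}{\sqrt{1-s}}\le\frac{3\Lambda}{\sqrt{1-s}} .$$
So the matrix $Q=\int_0^1\Pi_s^2\,ds$ always satisfies $0\le Q\le\mathrm{Id}$ and $\operatorname{tr}Q\le6\Lambda$. Being a function of $\tilde w$, it is independent of $D$.

*Step 4. The size of $V$.* Fix $b\in K$. The martingale with terminal value $\langle b,V_2\rangle$ has total quadratic variation $|Q^{1/2}Db|^2$. Using (11), the independence of $Q$ and $D$, and $|b_i|\le1$, we get
$$Ee^{|Q^{1/2}Db|^2/8}=Ee^{\langle Q^{1/2}g,Db\rangle/2}\le Ee^{\langle g,Qg\rangle/4}=E\det(\mathrm{Id}-Q/2)^{-1/2}\le e^{3\Lambda}.$$
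The exponential martingale and the Cauchy–Schwarz inequality then give
$$Ee^{\langle b,V_2\rangle/4}\le W^{3/2}.\tag{15}$$

Next, let $w''$ be a further independent Brownian motion. The vector $\int_0^1(\mathrm{Id}-D\Pi_s^2D)^{1/2}dw''_s$ has mean zero given $\mathcal B_1$, and its sum with $V_2$ is standard Gaussian by Lévy's theorem. As $e^\psi$ is convex, we obtain
$$Ee^{\psi(V_2)}\le W.\tag{16}$$

Let $T$ be the $\rho$-net of Lemma 2.1(ii). Each point of $K$ can be written $b+2a$ with $b\in T$, $a\in K$ and $|a|\le\rho/2$. Together with (12), this gives
$$\|V\|_K\le\psi(\tilde w_1)+2\psi(V_2)+\max_{b\in T}\langle b,V_2\rangle+\rho^2/4 .$$
Hölder's inequality with weights $\frac17,\frac27,\frac47$, together with (15) and (16), shows that
$$Ee^{\|V\|_K/7}\le W^{3/7}\,(2W^{5/2})^{4/7}\,(6W)^{2/7}\le3W^3 .$$
The lemma follows from (8) and (14). □

### 4.2. Proof of Proposition 4.1

We may assume that the right side of (9) is finite. Until Step 4 we also assume that $\mathcal F$ is finite, and we give $\mathbb R^{\mathcal F}$ the supremum norm. For random probability measures on this space put $\mathbf d(\mu,\nu)=\|\mathsf W_p(\mu,\nu)\|_p$. This satisfies the triangle inequality, and it does not increase when both measures are convolved with the same random measure.

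Let $\Sigma$ be the covariance matrix of $(f(X_1))_{f\in\mathcal F}$. With an independent copy $(X_i')$ of the sample, put $Y_i=\frac12(f(X_i)-f(X_i'))_{f\in\mathcal F}$ and
$$R_m=\mathcal L\Big(\sum_{i\le m}\varepsilon_iY_i\Bigm|Y\Big),\qquad G_m=\mathcal L\Big(\sum_{i\le m}g_iY_i\Bigm|Y\Big),\qquad\Gamma_m=N(0,m\Sigma/2).$$

*Step 1. Two comparisons.* We claim that
$$\mathbf d(R_m*G_m,\,G_m*G_m)+\mathbf d(G_m*G_m,\,G_{2m})\le C(L_m+p).\tag{17}$$

We have $\|\sum_{i\le N}z_iY_i\|_{\mathcal F}=\|z\|_K$, where
$$K=\{\tfrac12(f(X_i)-f(X_i'))_{i\le N}:f\in\mathcal K\}\subset[-1,1]^N.$$
The set $\sqrt2K$ contains $K$, and is isometric to an orthogonal projection of the trace of $\mathcal K$ on the $2N$ points $X_i,X_i'$. So Lemma 2.4(i) gives $\|\Lambda(K)\|_p\le4L_N+p$. We apply Lemma 4.2 twice, conditionally on the data.

First take $N=m$, $\eta$ constant and $\xi_i=(\varepsilon_i+g_i)/\sqrt2$. If $U$ is uniform on $[-1,1]$ and independent of $g_1$, then $E\varepsilon_1F(\varepsilon_1+g_1)=EF'(U+g_1)$. The ratio of the density of $U+g_1$ to that of $\varepsilon_1+g_1$ is
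$$\varrho(x)=\frac{\sqrt e}{2\cosh x}\int_{-1}^1\cosh(xu)e^{-u^2/2}\,du\le\sqrt e .$$
Hence (10) holds with $\tau_i=\frac12(1+\varrho(\varepsilon_i+g_i))$. These variables are independent, lie in $[0,2]$ and have mean one, so Hoeffding's lemma gives (11). This bounds the first term of (17).

Next take $N=2m$, and let $\eta$ consist of $m$ independent signs. Put $\tau_i=1+\eta_i$ and $\tau_{m+i}=1-\eta_i$ for $i\le m$, and $\xi_i=\sqrt{\tau_i}\,g_i$ for $i\le2m$. Condition (10) is Gaussian integration by parts, and (11) follows from $\prod_i\cosh(u_i-u_{m+i})\le e^{|u|^2}$. Thus the $L_p$ norm of
$$\mathsf W_p\Big(N\Big(0,\sum_{i\le2m}\tau_iY_iY_i^{\top}\Big),\,G_{2m}\Big)$$
is at most $C(L_m+p)$. By exchangeability of the $Y_i$, the law of this variable is the same for every value of $\eta$. The value $\eta=(1,\dots,1)$ gives the second term of (17).

*Step 2. The conditional law of a Rademacher sum.* Let $G^{(j)}=N(0,2^{-j}\sum_{i\le2^jm}Y_iY_i^\top)$. By (17) and scaling,
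$$\mathbf d(G^{(j)},G^{(j+1)})\le C2^{-j/2}(L_{2^jm}+p).$$
By the law of large numbers and bounded convergence, $\mathbf d(G^{(j)},\Gamma_m)\to0$. Therefore
$$\mathbf d(G_m,\Gamma_m)\le C\ell_m,\qquad\ell_m=p+\sum_{j\ge0}2^{-j/2}L_{2^jm}.\tag{18}$$

Let $R_m',G_m'$ be built from $Y_{m+1},\dots,Y_{2m}$, and consider the chain
$$R_{2m}=R_m*R'_m,\qquad\Gamma_m*R_m',\qquad G_m'*R_m',\qquad G_m'*G_m',\qquad\Gamma_{2m}.$$
The first link has length at most $\mathbf d(R_m,\Gamma_m)$. By (17) and (18), the other three have length at most $C\ell_m$. Also $\mathbf d(R_1,\Gamma_1)\le\|\varepsilon_1-g_1\|_p+C\ell_1\le C\ell_1$. By induction,
$$r_j:=\mathbf d(R_{2^j},\Gamma_{2^j})\le C\sum_{i\le j}\ell_{2^i}\le C\Big((j+1)p+\sum_{i\le j}L_{2^i}+\sum_{i>j}2^{(j-i)/2}L_{2^i}\Big).\tag{19}$$

*Step 3. The dyadic construction.* Let $N=2^l>n$. For a dyadic interval $I\subset\{1,\dots,N\}$ with halves $I_-$ and $I_+$, put $e_I=1_{I_-}-1_{I_+}$. Start with independent copies $x_1^{(l)},\dots,x_N^{(l)}$ of $(f(X_1))_{f\in\mathcal F}$.

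For $j=l-1,\dots,0$, obtain $x^{(j)}$ from $x^{(j+1)}$ as follows. For each dyadic $I$ of length $2^{j+1}$ and each $i\in I_-$, draw a new sign $\varepsilon_i^{(j)}$, and exchange entries $i$ and $i+2^j$ if it is negative. Every sequence $x^{(j)}$ is i.i.d. Put $x=x^{(0)}$. Later exchanges stay inside $I_-$ or $I_+$, so
$$S_I:=\sum_ie_I(i)x_i=\sum_{i\in I_-}\varepsilon_i^{(j)}\big(x_i^{(j+1)}-x_{i+2^j}^{(j+1)}\big).$$

Given everything drawn before stage $j$, the law of $S_I/2$ is a copy of $R_{2^j}$. Optimal couplings can be chosen measurably [22, Corollary 5.22]. Using a new uniform variable for each $I$, we can thus construct at stage $j$ a vector $\Theta_I$ with conditional law $N(0,|I|\Sigma)$, such that
$$\big\|\,\|S_I-\Theta_I\|_{\mathcal F}\big\|_p=2r_j .$$
The vectors of one stage are conditionally independent, and their conditional laws are deterministic. Hence all the $\Theta_I$ are independent. Take an independent $\Theta_0\sim N(0,N\Sigma)$. By orthogonality of the Haar system, the vectors
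$$z_i=\Theta_0/N+\sum_Ie_I(i)\Theta_I/|I|$$
are independent with law $N(0,\Sigma)$. Moreover
$$\sum_{i\le m}(x_i-Ex_i-z_i)=\frac mN\Big(\sum_{i\le N}(x_i-Ex_i)-\Theta_0\Big)+\sum_I\frac{\sum_{i\le m}e_I(i)}{|I|}(S_I-\Theta_I).$$

Uniformly in $m\le n$, the first term tends to zero in $L_p$ as $N\to\infty$. In the second term, only the interval containing $m$ contributes at each level, with a coefficient at most $\min(1,n/|I|)$. As $m$ ranges up to $n$, at most $n$ intervals occur at each level, and $n^{1/p}\le2$. For $N$ large we obtain
$$\|\Delta_n\|_p\le1+C\sum_{j\ge0}\min(1,2^{k-j})\,r_j .$$
Substituting (19) and exchanging the sums gives (9).

*Step 4. General classes.* Apply the above to finite classes increasing to $\mathcal F_\infty$. Their numbers $L_m$ do not exceed those of $\mathcal F$. Using conditional distributions, extend each coupling to a coupling of the two full laws on $(\mathbb R^{\mathcal F_\infty})^n$. The set of such couplings is weakly compact. By the portmanteau theorem and monotone convergence, any limit point satisfies (9) on $\mathcal F_\infty$.

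Under this limit, the Gaussian coordinates can be realized as a measurable function of $(f(X_i))_{f\in\mathcal F_\infty,\,i\le n}$ and an independent uniform variable. They extend to bridges on $\mathcal F$ by uniform continuity. By (F.2), this does not change $\Delta_n$. □

## 5. Other proofs

We first record how to pass from finite samples to (2).

**Lemma 5.1.** *Let $\mathcal F$ be pregaussian. Let $v_n>0$ satisfy $n^\beta=O(\sqrt n\,v_n)$ for some $\beta\in(0,1)$, and*
$$\sum_{2\le j\le\log_2n}2^{j/2}v_{2^j}=O(\sqrt n\,v_n).$$
*Suppose that there are couplings of samples of size $2^j$ whose errors $\Delta^{(j)}=\Delta_{2^j}$ satisfy, for each fixed $\kappa\ge1$,*
$$\|\Delta^{(j)}\|_{\kappa j}=O(2^{j/2}v_{2^j})\quad\text{as }j\to\infty.$$
*Then strong approximation holds at rate $v_n$.*

**Proof.** Use these couplings independently on the blocks $\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. Then $\Delta_n\le\sum_{j\le\log_2n}\Delta^{(j)}$. Fix $\lambda\ge1$ and put $p=\lambda\log n$.

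For blocks with $2^j\le n^{\beta/2}$, the triangle inequality and Gaussian concentration give $\|\Delta^{(j)}\|_p\le C2^j\sqrt p$. Their total contribution is $O(n^\beta)$. For the remaining blocks, $p\le(2\lambda/\beta)j$ and the hypothesis applies. Hence $\|\Delta_n\|_p=O(\sqrt n\,v_n)$, and Markov's inequality gives (2). □

### 5.1. Proof of Theorem 3.1

By Lemma 2.2, $\mathcal F$ is pregaussian. By Lemma 2.4(ii), $L_m=O(\varphi(m))$. In view of (5) and (6), the bound (9) becomes
$$\|\Delta_{2^k}\|_p\le C\big((k+1)^2p+2^{k/2}J(2^k)\big).\tag{20}$$
Take $p=(k+1)^2$. The second part of (6) shows that the first term in (20) is negligible, and that $v_n=J(n)$ meets the requirements of Lemma 5.1. This proves the first assertion.

For the second, choose $k$ with $2^{k-1}<n\le2^k$ and take $p=\varphi(n)/\log^2n$. This exceeds $k+1$ for large $n$. Then (20) is $O(\sqrt nJ(n))$, and Markov's inequality applies. □

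### 5.2. Proof of Theorem 3.3

For large $n$ we have $\varphi(n)\le\sqrt nJ(n)\le\sqrt n\,v_n$. So the last assertion follows from the first and Lemma 2.2.

Put $\delta_i=A\sqrt{\varphi(2^i)2^{-i}}$. By (E) there are $\delta_i$-nets $T_i$ in $L_2(P)$ with $\log|T_i|\le A\varphi(2^i)$. Let $\pi_i:\mathcal F\to T_i$ be nearest point maps. After adding the nets to $\mathcal F_\infty$, we may assume that $\mathcal F$ is countable.

Let $n=2^j$ be large, and let $s$ be the largest integer with $A\varphi(2^s)\le\frac14\log n$. Then $s<j$ and $\varphi(2^s)\asymp\log n$. By (6) and (7),
$$J(2^s)+\delta_s\sqrt{\log n}\le Cv_n,\qquad v_n\ge c(\log n)^{-1/(2\theta)}.\tag{21}$$

*The net.* On $m$ sample points, the symmetric convex hull of $T_s$ lies in a Euclidean ball of radius $\sqrt m$ and dimension at most $n^{1/4}$. Enclosing this ball in a cube gives $L_m\le n^{1/4}\log(1+\sqrt m)$ for the class $T_s$. Proposition 4.1 with $p=(j+1)^2$ therefore couples the processes on $T_s$ with an error whose $L_p$ norm is $O(n^{1/4}j^3)=o(\sqrt n\,v_n)$. Using conditional distributions, extend the Gaussian vectors to independent bridges on $\mathcal F$.

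*The remainder.* Let $\mathcal G=\{f-\pi_sf:f\in\mathcal F\}$. There are at most $\exp(2A\varphi(2^{i+1}))$ functions $\pi_{i+1}f-\pi_if$. They are bounded by $2$ and have $L_2(P)$ norm at most $2\delta_i$. For $s\le i<j$, Bernstein's maximal inequality [21, Section 2.2] gives
$$E\sup_f|\alpha_n(\pi_{i+1}f-\pi_if)|\le C\Big(\delta_i\sqrt{\varphi(2^i)}+\frac{\varphi(2^i)}{\sqrt n}\Big)\le C\varphi(2^i)2^{-i/2}.$$
The same final bound holds for the increments of $B$, for all $i\ge s$. By Lemma 2.3,
$$E\sup_f|\alpha_n(f-\pi_jf)|\le C\big(\varphi(n)+h_n(\mathcal F)\big)/\sqrt n\le Cv_n .$$
Summing and using (6) and (21), we get $E\|\alpha_n\|_{\mathcal G}+E\|B\|_{\mathcal G}\le Cv_n$.

Talagrand's inequality and Gaussian concentration [5], in moment form, give for $p\ge2$
$$\big\|\,\|\alpha_n\|_{\mathcal G}+\|B\|_{\mathcal G}\big\|_p\le C\big(E\|\alpha_n\|_{\mathcal G}+E\|B\|_{\mathcal G}+\delta_s\sqrt p+p/\sqrt n\big).$$
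For $p=\kappa j$ this is $O(v_n)$ by (21). By Doob's inequality, the maximal partial sums of both processes over $\mathcal G$ have $L_p$ norm $O(\sqrt n\,v_n)$. Adding the error on the net, we obtain $\|\Delta^{(j)}\|_{\kappa j}=O(2^{j/2}v_{2^j})$.

It remains to check the summation condition of Lemma 5.1. The terms with $2^j\le\sqrt n$ contribute $O(n^{1/4})$. For the others, $v_{2^j}\le Cv_n$ by (7). Hence the lemma applies. □

### 5.3. Proof of Theorem 3.5

Lower bounds for such approximations go back to Borisov [4] and Beck [2]. Our first class is the classical example behind the Borisov–Durst theorem [9]. The two obstructions we use, small atoms and a count of possible samples, are related to those studied in [13].

Put $k_j=\lceil\varphi(2^j)\rceil$ and $q_j=c_0k_j2^{-j}$ for $j\ge0$, where $c_0\le1/2$ is chosen so that $\sum_jq_j=1$. Let $\mathcal X$ be a disjoint union of finite sets $\mathcal X_j$, and let $P$ spread the mass $q_j$ uniformly over $\mathcal X_j$. By (5),
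$$\sum_{j\ge i}q_j\le C\varphi(2^i)2^{-i}.\tag{22}$$

For $\mathcal F_1$, take $|\mathcal X_j|=k_j$, and let the class consist of all functions from $\mathcal X$ to $[-1,1]$.

For $\mathcal F_2$, take $\mathcal X_j=\{-1,1\}^{k_j}$, which has $d_j=2^{k_j}$ points. The class consists of the functions that vanish on all but finitely many $\mathcal X_j$, and that on each of the others equal a nonconstant Walsh character or its negative.

Both classes satisfy (F.1) and (F.2).

*Verification of (F.3).* Let $l=\lceil\log_2n\rceil$. Given $f$ in either class, replace it by zero on $\mathcal X_j$ for $j>l$. For $j\le l$, round its values on $\mathcal X_j$ towards zero to the grid $2^{j-l}\mathbb Z$. The resulting function belongs to the same class. By (5), the logarithm of the number of resulting functions is at most
$$C\sum_{j\le l}k_j(l-j+1)\le C\varphi(n).$$
The error is bounded by the function $u$ equal to $\min(1,2^{j-l})$ on $\mathcal X_j$. By (5) and (22), $nPu\le C\varphi(n)$. Hence
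$$\mathbb P\big(nP_nu\ge\sigma_0\varphi(n)\big)\le\exp\big((e-1)nPu-\sigma_0\varphi(n)\big)\le n^{-\lambda}$$
for $\sigma_0$ large enough, and (F.3) holds.

*The class $\mathcal F_1$.* For $t=2^i$, put $A_t=\bigcup_{j\ge i}\mathcal X_j$ and $U_t=\sum_{x\in A_t}|B(1_{\{x\}})|$. All atoms have mass at most $1/2$, so
$$EU_t\ge c\sum_{j\ge i}k_j2^{-j/2}\ge c_1J(t),$$
where $c_1>0$ does not depend on $t$. If $J(1)=\infty$, then $E\|B\|_{\mathcal F_1}=\infty$, so no bounded version exists.

Assume now that $J(1)<\infty$. Take $t=2^{l+i_0}$, with $i_0$ a fixed integer. For any coupling,
$$\|\alpha_n-B\|_{\mathcal F_1}\ge U_t-\sqrt n\,\big(P_n(A_t)+P(A_t)\big).$$
The Gaussian Poincaré inequality, (22) and (6) give $\operatorname{Var}U_t\le P(A_t)=o(J(t)^2)$. So $U_t\ge c_1J(t)/2$ with probability tending to one. Since $nP(A_t)\to\infty$, we also have $P_n(A_t)\le2P(A_t)$ with probability tending to one. Finally, (22) and (6) give
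$$3\sqrt n\,P(A_t)\le C2^{-i_0/2}J(t),$$
with $C$ independent of $i_0$. Choose $i_0$ so that this is at most $c_1J(t)/4$. The error is then at least $c_1J(t)/4\ge cJ(n)$ with probability tending to one.

*The class $\mathcal F_2$.* Let $\chi$ range over the nonconstant characters of $\mathcal X_j$, extended by zero. Almost surely,
$$\|\alpha_n-B\|_{\mathcal F_2}=\sum_jE_j,\qquad E_j=\max_\chi|\alpha_n(\chi)-B(\chi)| .$$
For fixed $j$, the $d_j-1$ variables $B(\chi)$ are independent with law $N(0,q_j)$. The vector $(\alpha_n(\chi))_\chi$ takes at most $(d_j+1)^n$ values. Among intervals of a given length, the centered one has the largest Gaussian measure. A union bound therefore gives, for any coupling,
$$\mathbb P\big(E_j\le\sqrt{q_j\log d_j}\big)\le(d_j+1)^n\,\mathbb P\big(|g_1|\le\sqrt{\log d_j}\big)^{d_j-1}.$$

If $\varphi(2^j)\ge6\log n$, then $d_j\ge n^4$. Since $\mathbb P(|g_1|>\sqrt{\log d})\ge c(d\log d)^{-1/2}$, for large $n$ the right side is at most $\exp(-d_j^{1/3})$ for all these $j$. The sum of these bounds tends to zero. Thus, with probability tending to one,
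$$\|\alpha_n-B\|_{\mathcal F_2}\ge c\sum_{j:\ \varphi(2^j)\ge6\log n}k_j2^{-j/2}\ge cJ\big(\varphi^{-1}(\log n)\big),$$
where the last step uses (6) and (7). □
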